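\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}_+}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bt}{\boldsymbol{\theta}}
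\newcommand{\wto}{\overset{w}{\to}}
\DeclareMathOperator{\RV}{RV}
\DeclareMathOperator{\SRV}{SRV}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}

\title{Sparse regular variation is regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regular variation describes the extremes of a random vector through the Euclidean projection of its exceedances onto the simplex. Meyer and Wintenberger, who introduced this notion, proved that it is equivalent to regular variation when the limit satisfies a differentiability assumption. This assumption already fails for a one-factor model.
In this paper, we prove the equivalence with no assumption on the limit, in finite or infinite dimension, and we show that the radius and the projected angle only need to converge separately. We identify all limit laws and give inversion formulas for the spectral measure which always hold. We then drop the radial condition. Apart from two boundary classes of limits, the projected angle converges if and only if the vector is tail equivalent to a regularly varying vector projected onto a ball of independent random radius. For regularly varying marginals, we give a necessary and sufficient condition on the limit under which the angular convergence alone implies regular variation. Finally, we obtain a quantitative form of the equivalence, with an optimal exponent and constants free of the dimension.
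\end{abstract}

\section{Introduction}\label{sec:intro}

Most models for the joint occurrence of large events rest on multivariate regular variation, see e.g.\ \cite{resnick}. With $|\cdot|$ the $\ell^1$-norm, a random vector $\bX\in\R^d_+$ is regularly varying with tail index $\alpha>0$ and spectral vector $\bT$, in short $\bX\in\RV(\alpha,\bT)$, if
\begin{equation}\label{eq:RV}
\P\big((|\bX|/t,\ \bX/|\bX|)\in\cdot\ \big|\ |\bX|>t\big)\wto\P\big((Y,\bT)\in\cdot\big),\quad t\to\infty,
\end{equation}
where $\P(Y>y)=y^{-\alpha}$ for $y\ge1$ and $Y$ is independent of $\bT$. The law of $\bT$ is the spectral measure. The faces of the simplex which it charges indicate which coordinates can be large together. These faces are typically not continuity sets, so that their detection requires specific methods (\cite{goix}, \cite{simpson}; see \cite{engelke} for a review).

For this purpose \cite{MW21} replace the self-normalization by the Euclidean projection $\pi$ onto the simplex, which sets small coordinates to zero. They call $\bX$ sparsely regularly varying, in short $\bX\in\SRV(\alpha,\bZ)$, if
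\begin{equation}\label{eq:SRV}
\P\big((|\bX|/t,\ \pi(\bX/t))\in\cdot\ \big|\ |\bX|>t\big)\wto\P\big((Y,\bZ)\in\cdot\big),\quad t\to\infty,
\end{equation}
where $Y$ has the same Pareto law as above and may depend on $\bZ$. By continuity, \eqref{eq:RV} implies \eqref{eq:SRV} with $\bZ=\pi(Y\bT)$. Their Theorem 1 gives the converse, together with a formula for the spectral measure, under a differentiability assumption (A) on the law of $\bZ$. Sparse regular variation has since been used to cluster extremal coordinates (\cite{MW24}) and to estimate the number of extremal directions, in fixed dimension (\cite{BF25}) and in growing dimension (\cite{BF26}). These works quote the equivalence in its conditional form, which is to our knowledge the best available one.

We show that (A) can be removed, and that much less than \eqref{eq:SRV} is needed. Regular variation holds as soon as the two components in \eqref{eq:SRV} converge separately, the second one along a sequence of thresholds only. This raises the question of what remains when nothing is assumed about the radius. The question is natural since the statistical procedures above are built on the angular component. We prove that, outside two boundary classes of limits, the only obstruction to regular variation is an independent censoring of the radius. We then determine exactly when regularly varying marginals rule out this obstruction. They do so, for instance, for all spectral measures carried by the interior of the simplex. A quantitative version of the equivalence completes these results.

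Our starting point is taken from \cite{MW21}: their Lemma 1 says that the maps $\bu\mapsto\pi(r\bu)$, $r\ge1$, form a semigroup, and their Proposition 1 relates this semigroup to the law of $(Y,\bZ)$. They differentiate probabilities of rectangles along it, whereas we smooth test functions along it, which is the usual way to enter the domain of a generator. Our description of the limit laws is an instance of the representation of excessive measures as potentials (\cite{getoor}), and parallels the theorem of \cite{olshen} on $\alpha$-unimodality. Non-vanishing Mellin transforms and log-periodic counterexamples were used in inverse problems for regular variation by \cite{jacobsen}, and we follow this scheme for the result on marginals.

\paragraph{Outline} In Section \ref{sec:equiv} we characterize the laws of the angular vector $\bZ$ and state the main theorem. Section \ref{sec:angular} deals with the convergence of the angular component alone, first for arbitrary vectors and then for vectors with regularly varying marginals. Rates of convergence are compared in Section \ref{sec:rates}. The proofs are gathered in the appendix.

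\paragraph{Notation} Unless otherwise stated, $d$ is an integer larger than $1$ or is infinite. In the latter case $\R^d_+$ is the set of summable sequences with nonnegative terms. Vectors are written in bold, $\be_j$ is the $j$-th unit vector, $|\bx|_\infty=\max_jx_j$, and $|\bx|_0$ is the number of nonzero coordinates of $\bx$. We set $1/\infty=0$. The simplex $\Sp=\{\bx\in\R^d_+:|\bx|=1\}$ with the $\ell^1$-distance is a complete separable metric space of diameter $2$. For a nonempty finite set of indices $\beta$, the face $C_\beta$ consists of the points of $\Sp$ with support $\beta$. For $\bu\in C_\beta$ we write $\bb(\bu)$ for the point of $C_\beta$ whose nonzero coordinates all equal $1/|\beta|$. Such points are called \emph{barycenters}, and a random vector is \emph{barycentric} if it is a.s.\ a barycenter.

We write $\nu f=\int f\,\dd\nu$, and $\|f\|$ and $\Lip(f)$ for the supremum norm and the Lipschitz constant of $f$. The Wasserstein distance $\W(\nu,\nu')=\sup\{|\nu f-\nu'f|:\Lip(f)\le1\}$ between probability measures on $\Sp$ is complete and metrizes the weak convergence $\wto$ (\cite{villani}, Theorems 6.9 and 6.18). Throughout, $\bX$ is a random vector in $\R^d_+$ such that $\bar F(t)=\P(|\bX|>t)>0$ for all $t$, and we set
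\[
\mu_t=\P\big(\pi(\bX/t)\in\cdot\ \big|\ |\bX|>t\big),\qquad S_t=\P\big(\bX/|\bX|\in\cdot\ \big|\ |\bX|>t\big),
\]
\[
m(t)=\E\big[\log(|\bX|/t)\ \big|\ |\bX|>t\big]=\int_1^\infty\frac{\bar F(st)}{\bar F(t)}\frac{\dd s}{s}\in(0,\infty].
\]
The law of $\bZ$ is always denoted by $\mu$.

\section{Regular variation and sparse regular variation}\label{sec:equiv}

\subsection{From the angular vector to the spectral vector}

For $z\in(0,\infty]$ let $\pi_z$ be the Euclidean projection of $\R^d_+$ onto the ball $\{\bx\in\R^d_+:|\bx|\le z\}$, see \cite{duchi}. It leaves this ball fixed, and for $|\bx|\ge z$ it is given by
\[
\pi_z(\bx)=(\bx-\lambda)_+,\quad\text{where $\lambda\ge0$ is the unique solution of }\sum_j(x_j-\lambda)_+=z.
\]
The last sum is continuous and strictly decreasing in $\lambda\in[0,|\bx|_\infty]$, so the formula also makes sense for $d=\infty$. We write $\pi=\pi_1$. On $\{|\bx|\ge1\}$ this is the projection onto the simplex, and $\pi_z(\bx)=z\pi(\bx/z)$ for finite $z$.

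Let us recall assumption (A), in which $d$ is finite. For nonempty sets of indices $\beta\subset\gamma$, put $\phi_\gamma(\bu)_j=u_j+|\bu_{\gamma^c}|/|\gamma|$ if $j\in\gamma$ and $\phi_\gamma(\bu)_j=u_j+|\bu_{\gamma^c\setminus\{j\}}|/(|\gamma|+1)$ if $j\notin\gamma$, where a set in subscript selects coordinates. Put also
\[
H_{\beta,\gamma}(\bx_\beta,v,w)=\P\Big(\phi_\gamma(\bZ)_\beta\ge\bx_\beta,\ \min_{j\in\gamma\setminus\beta}\phi_\gamma(\bZ)_j>v,\ \max_{j\notin\gamma}\phi_\gamma(\bZ)_j\le w\Big).
\]
Assumption (A) requires each $H_{\beta,\gamma}$ to be continuously differentiable at $(\bx_\beta,0,0)$ for almost every $\bx_\beta>0$ with $|\bx_\beta|\le1$. It excludes some of the simplest regularly varying vectors.

\begin{ex}\label{ex:A}
Let $3\le d<\infty$, $\alpha>0$ and $\bX=Y\bt$ with $\bt=(1/2,1/4,1/4,0,\ldots,0)$. We check in Appendix \ref{app:example} that there is no $x\in(0,1)$ for which $H_{\{1\},\{1,2\}}$ is differentiable at $(x,0,0)$. Moreover $H_{\beta,\gamma}$ is an affine function of the spectral measure. So if (A) holds for a spectral measure $S$, then it fails for $(1-\epsilon)S+\epsilon\delta_{\bt}$, however small $\epsilon>0$ is.
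\end{ex}

The following quantity governs all our results.

\begin{defin}[Critical index]
The critical index of a random vector $\bZ\in\Sp$ is
\[
\alpha_*(\bZ)=\inf\big\{c\ge0:\ \P(\pi(r\bZ)\in A)\le r^c\,\P(\bZ\in A)\text{ for all $r\ge1$ and all Borel sets $A$}\big\},
\]
with $\inf\emptyset=\infty$.
\end{defin}

\begin{prop}[The laws of the angular vector]\label{prop:range}
Let $\bZ$ be a random vector in $\Sp$, let $\alpha\in(0,\infty)$, and let $Y$ be Pareto$(\alpha)$-distributed.
\begin{enumerate}
\item There exists $\bT\in\Sp$, independent of $Y$, such that $\bZ\overset{d}{=}\pi(Y\bT)$ if and only if $\alpha\ge\alpha_*(\bZ)$. The law of $\bT$ is then unique.
\item In this case, if $\P(\bZ\in A)>0=\P(\bT\in A)$ for some Borel set $A$, then $\alpha=\alpha_*(\bZ)$.
\item We have $\alpha_*(\bZ)=0$ if and only if $\bZ$ is barycentric.
\end{enumerate}
\end{prop}

We say that $\bT$, or its law, is \emph{associated with} $(\alpha,\bZ)$.

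\subsection{Main result}

We set $\kappa(\bZ)=\E\big[|\bZ|_\infty-1/|\bZ|_0\big]$. This number is positive unless $\bZ$ is barycentric.

\begin{theo}[Unconditional equivalence]\label{theo:main}
Let $2\le d\le\infty$, let $\alpha\in(0,\infty)$, and let $\bZ$ be any random vector in $\Sp$.
\begin{enumerate}
\item The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bX\in\RV(\alpha,\bT)$ for some $\bT$ such that $\pi(Y\bT)\overset{d}{=}\bZ$.
\item $\bX\in\SRV(\alpha,\bZ)$.
\item $|\bX|$ is regularly varying with tail index $\alpha$, and $\mu_{t_n}\wto\mu$ along some increasing sequence $t_n\to\infty$ such that $t_{n+1}/t_n\to1$.
\end{enumerate}
If $\bZ$ is not barycentric, they are also equivalent to the following one.
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item As $t\to\infty$, we have $\mu_t\wto\mu$ and $\E\big[|\bX|_\infty/|\bX|\ \big|\ |\bX|>t\big]\to\E|\bZ|_\infty-\kappa(\bZ)/\alpha$.
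\end{enumerate}
\item Suppose that \textup{(a)} holds. For every Lipschitz function $f$ on $\Sp$, the one-sided derivative $\partial f(\bZ)$ of $f$ at $\bZ$ in the direction $\bZ-\bb(\bZ)$ exists a.s., and
\begin{equation}\label{eq:inv_f}
\E f(\bT)=\E\big[f(\bZ)-\alpha^{-1}\partial f(\bZ)\big].
\end{equation}
If $A$ is a continuity set of the spectral measure, or any face $C_\beta$, then the right derivative below exists and
\begin{equation}\label{eq:inv_A}
\P(\bT\in A)=\P(\bZ\in A)-\alpha^{-1}\frac{\dd}{\dd r}\P\big(\pi(r\bZ)\in A\big)\Big|_{r=1+}.
\end{equation}
\end{enumerate}
\end{theo}

Statement (d) contains no assumption on the radius. Since $|\bx|_\infty/|\bx|\le|\pi(\bx)|_\infty$ for $|\bx|\ge1$ (Lemma \ref{lem:proj}), it only asks that one bounded mean has a limit different from $\E|\bZ|_\infty$. The existence and the value of the tail index are then consequences.

\begin{rem}[On the inversion formulas]
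Let $d<\infty$ and $A=\{\bu\in\Sp:\bu\ge\bx\}$, where $\bx$ has support $\beta$. By Lemma 3 of \cite{MW21},
\[
\P\big(\pi(r\bZ)\in A\big)=\sum_{\gamma\supset\beta}H_{\beta,\gamma}\Big(\frac{\bx_\beta}{r}+\frac{r-1}{r|\gamma|},\ \frac{r-1}{r|\gamma|},\ \frac{r-1}{r(|\gamma|+1)}\Big).
\]
Under (A), the chain rule turns \eqref{eq:inv_A} into the formula of their Theorem 1. Only the derivative of this sum in $r$ matters, and its existence need not be assumed. With $A=C_\beta$, Equation \eqref{eq:inv_A} recovers from $\bZ$ the mass of the spectral measure on every face, including the non-maximal ones. With $f(\bu)=u_j$, Equation \eqref{eq:inv_f} gives $\E\bT=(1-\alpha^{-1})\E\bZ+\alpha^{-1}\E\,\bb(\bZ)$.
\end{rem}

\begin{rem}[On the thresholds]
The condition $t_{n+1}/t_n\to1$ cannot be weakened, even if joint convergence is assumed along $(t_n)$. Suppose that it fails, with $t_1\ge1$. Choose $q>1$ and an infinite set $N$ such that $t_{n+1}\ge q^2t_n$ for $n\in N$. Let $d=2$ and $\bt=(1+1/q,\,1-1/q)/2$. Put $\bX=Y\bt$ if $Y\in(qt_n,q^2t_n]$ for some $n\in N$, and $\bX=Y\be_1$ otherwise. On $\{Y>t_k\}$ we have $X_1-X_2>t_k$, hence $\pi(\bX/t_k)=\be_1$. So the left-hand side of \eqref{eq:SRV} is constant along $(t_k)$. However $q^\alpha S_{t_n}(\{\bt\})=S_{qt_n}(\{\bt\})\ge1-q^{-\alpha}$ for $n\in N$, so $S_t$ does not converge.
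\end{rem}

\begin{rem}[Signed vectors]
\cite{BF25}, Remark 2.2, point out that the theory has been confined to the positive orthant. For $\bx\in\R^d$ with $|\bx|\ge z$, the projection onto the $\ell^1$-ball of radius $z$ has coordinates $\operatorname{sign}(x_j)(|x_j|-\lambda)_+$. The map $\bx\mapsto(\bx_+,(-\bx)_+)$ is a positively homogeneous isometry onto a closed cone of $\R^{2d}_+$, and it commutes with the projections. If $\bZ$ lies in this cone, then so does every associated $\bT$, by \eqref{eq:Sr} and \eqref{eq:shell} below. Our results therefore apply to signed vectors, with $\bb(\bu)=\operatorname{sign}(\bu)/|\bu|_0$.
\end{rem}

\section{Convergence of the angular component alone}\label{sec:angular}

\subsection{Domains of attraction}

We now only assume that $\mu_t\wto\mu$. There is a simple way to destroy regular variation without changing $\mu_t$. Let $R\in(0,\infty]$ be independent of a random vector $\bV\in\R^d_+$ and unbounded, in the sense that $\P(R>t)>0$ for all $t$. The \emph{censored vector} $\bX=\pi_R(\bV)$ has norm $|\bV|\wedge R$. By Lemma \ref{lem:proj} it satisfies $\pi(\bX/t)=\pi(\bV/t)$ on $\{|\bX|>t\}$. Hence, by independence,
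\begin{equation}\label{eq:censor}
\bar F(t)=\P(|\bV|>t)\,\P(R>t),\qquad\mu_t=\P\big(\pi(\bV/t)\in\cdot\ \big|\ |\bV|>t\big).
\end{equation}
The next theorem shows that this construction is essentially the only one. Primes refer to the quantities attached to $\bX'$.

\begin{defin}[Tail equivalence]
Two random vectors $\bX$ and $\bX'$ are tail equivalent if, as $t\to\infty$, we have $\bar F(t)/\bar F'(t)\to1$ and $S_tf-S'_tf\to0$ for every Lipschitz function $f$.
\end{defin}

\begin{theo}[Angular convergence and censoring]\label{theo:domain}
Let $\bZ$ be a random vector in $\Sp$ and let $a=\alpha_*(\bZ)\in[0,\infty]$.
\begin{enumerate}
\item If $\mu_t\wto\mu$, then
\begin{equation}\label{eq:radial}
\limsup_{t\to\infty}\frac{\bar F(rt)}{\bar F(t)}\le r^{-a},\quad r>1,
\end{equation}
where $r^{-\infty}=0$. Conversely, every positive survival function with this property is asymptotically equivalent to $\P(|\bX|>t)$ for some $\bX$ such that $\mu_t\wto\mu$.
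\item Suppose that $0<a<\infty$ and let $\bT_*$, with law $S_*$, be associated with $(a,\bZ)$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\mu_t\wto\mu$ as $t\to\infty$.
\item $\limsup_{t\to\infty}m(t)<\infty$ and, for every Lipschitz function $f$,
\[
S_tf=a\,m(t)\,S_*f+\big(1-a\,m(t)\big)\mu f+o(1),\quad t\to\infty.
\]
\item $\bX$ is tail equivalent to $\pi_R(\bV)$ for some $\bV\in\RV(a,\bT_*)$ and some unbounded $R\in(0,\infty]$ independent of $\bV$.
\end{enumerate}
\item If $a=\infty$, then $\mu_t\wto\mu$ if and only if \eqref{eq:radial} holds and $S_t\wto\mu$. If $a=0$ and $\limsup_{t\to\infty}m(t)<\infty$, then $\mu_t\wto\mu$ if and only if $S_t\wto\mu$.
\end{enumerate}
\end{theo}

Thus the angular limit bounds the tail of the radius from above, but it never forces this tail to be regularly varying. In particular, the conditions which accompany the convergence of $\mu_t$ in (c) and (d) of Theorem \ref{theo:main} cannot be omitted.

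\begin{rem}[The remaining case]
Theorem \ref{theo:domain} gives no criterion when $\bZ$ is barycentric and $\limsup m(t)=\infty$. In this case no criterion can be invariant under tail equivalence. Indeed, let $P\ge1$ satisfy $\P(P>t)=1/\log\log t$ for large $t$. The vectors $(P,P)/2$ and $(P+\sqrt P,P-\sqrt P)/2$ are tail equivalent. Since $\P(P>t^2\mid P>t)\to1$, their projected angles converge to $(1/2,1/2)$ and to $\be_1$ respectively.
\end{rem}

\subsection{Regularly varying marginals}

In applications the marginal tails are usually known or standardized. In this section $d$ is finite and we consider the following assumption.
\begin{enumerate}
\item[(M)] The function $U(t)=\sum_j\P(X_j>t)$ is regularly varying with index $-\alpha<0$, and for each $j$ the ratio $\P(X_j>t)/U(t)$ has a limit $c_j\ge0$.
\end{enumerate}
For $\alpha\ge\alpha_*(\bZ)$ we define
\[
M_j(\tau)=\E\bigg[\frac{Z_j^{\alpha-1+i\tau}}{|\bZ|_0}\,;\ Z_j>0\bigg],\quad\tau\in\R,\quad j=1,\ldots,d.
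\]
We will see that these expectations converge absolutely, and that (M) together with $\mu_t\wto\mu$ forces $\alpha\ge\alpha_*(\bZ)$.

\begin{theo}[When angular convergence suffices]\label{theo:margins}
Let $d<\infty$, $\alpha\in(0,\infty)$ and $\alpha\ge\alpha_*(\bZ)$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every random vector which satisfies \textup{(M)} and $\mu_t\wto\mu$ is regularly varying.
\item Either $\alpha=\alpha_*(\bZ)$, or the functions $M_1,\ldots,M_d$ have no common real zero.
\end{enumerate}
\end{theo}

\begin{ex}
Let $\bZ=\pi(Y\bT)$, where all coordinates of $\bT$ are a.s.\ positive, as in the logistic, H\"usler--Reiss and Dirichlet models. If $\bu\ne(1/d,\ldots,1/d)$, then $\pi(r\bu)$ has a null coordinate for large $r$. So Proposition \ref{prop:range} gives $\alpha=\alpha_*(\bZ)$, unless $\bT=(1/d,\ldots,1/d)$ a.s., in which case $M_j(\tau)=d^{-\alpha-i\tau}\neq0$. Under (M), the convergence $\mu_t\wto\mu$ alone is therefore equivalent to $\bX\in\RV(\alpha,\bT)$.
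\end{ex}

\begin{ex}
Let $d=2$, $\alpha=1$ and $\mu=p\,\delta_{\be_1}+p\,\delta_{\be_2}+(1-2p)\,\delta_{(1/2,1/2)}$ with $0\le p\le1/2$. Then $\alpha_*(\bZ)=0$ and $M_1(\tau)=M_2(\tau)=p+(1/2-p)2^{-i\tau}$. Under (M), the angular convergence implies regular variation if and only if $p\ne1/4$.
\end{ex}

\section{Rates of convergence}\label{sec:rates}

The following inequality is a quantitative form of Theorem \ref{theo:main}. It holds at every threshold and its constants are numerical, so it also applies when the dimension grows with the threshold.

\begin{theo}[Stability of the equivalence]\label{theo:rate}
Let $S$ be the spectral measure associated with $(\alpha,\bZ)$. For any $\bX$ and any $t>0$ with $m(t)<\infty$, put $\Delta(t)=\sup_{s\ge t}\W(\mu_s,\mu)$. Then
\begin{equation}\label{eq:rate}
\W(S_t,S)\le4\sqrt{m(t)\Delta(t)}+2\big(1+m(t)\big)\Delta(t)+2\,\big|m(t)-1/\alpha\big|.
\end{equation}
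\end{theo}

\begin{ex}
The square root cannot be improved. Let $\bX=(Y-1/2,\,1/2)$, so that $S=\mu=\delta_{\be_1}$ and $m(t)=1/\alpha$ for $t\ge1$. For $x_1\ge x_2$ and $|\bx|\ge1$ we have $|\pi(\bx)-\be_1|=(1-x_1+x_2)_+$. Hence
\[
\W(S_t,S)=\frac{\alpha}{(\alpha+1)t},\qquad\Delta(t)=\E\big(1+1/t-Y\big)_+\sim\frac{\alpha}{2t^2},
\]
and $\W(S_t,S)\sim\sqrt2\,\frac{\alpha}{\alpha+1}\sqrt{m(t)\Delta(t)}$. The bias of the projected angle can thus be of the order of the square of the bias of the self-normalized angle. By \eqref{eq:rate}, for a Pareto radius $\Delta(t)$ is never of smaller order.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

Regular variation and sparse regular variation define the same class of random vectors. The procedures based on the Euclidean projection therefore need no regularity of the limit to be interpreted in terms of the spectral measure, and the pair formed by $\alpha$ and the law of $\bZ$ determines this measure explicitly. The angular convergence carries most of the information. For limits with a positive and finite critical index it amounts to regular variation up to an independent censoring, and for the usual models with standardized marginals it amounts to regular variation itself.

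We have not determined the best constant in front of the square root in \eqref{eq:rate}, which lies between $\sqrt2$ and $4$. It also remains to study the estimators of the spectral measure and of the tail index suggested by \eqref{eq:inv_f} and by statement (d) of Theorem \ref{theo:main}.

\appendix

\section{Appendix A: Continuation of Example \ref{ex:A}}\label{app:example}

The projection of $Y\bt$ is $\bZ=(1-2Q,Q,Q,0,\ldots,0)$ with $Q=(4-Y)_+/12$. On $(0,1/4)$ the variable $Q$ has the density $u\mapsto12\alpha(4-12u)^{-\alpha-1}$, whose limit at $0$ is $p=3\alpha4^{-\alpha}>0$. For $\gamma=\{1,2\}$ we have
\[
\phi_\gamma(\bZ)=(1-3Q/2,\ 3Q/2,\ Q,\ Q/3,\ldots,Q/3).
\]
Hence, for $x\in(0,1)$ and small $v,w\ge0$,
\[
H_{\{1\},\gamma}(x,v,w)=\P(2v/3<Q\le w)=p\,(w-2v/3)_+ +o(v+w).
\]
The derivatives at $(x,0,0)$ in the directions $(0,1,0)$, $(0,0,1)$ and $(0,1,1)$ are $0$, $p$ and $p/3$. They are not additive, so $H_{\{1\},\gamma}$ is not differentiable at this point, even relative to the quadrant $v,w\ge0$.

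\section{Appendix B: Proofs}\label{app:proofs}

\subsection{The semigroup of projections}

For $r\ge1$ and $\bu\in\Sp$ we write $T_r\bu=\pi(r\bu)$, and $T_r\nu$ denotes the image of a measure $\nu$ by $T_r$. The first point below is Lemma 1 of \cite{MW21}.

\begin{lem}[Properties of the semigroup]\label{lem:proj}
Let $\bu,\bv\in\Sp$ and $r,s\ge1$.
\begin{enumerate}
\item $\pi_z\circ\pi_{z'}=\pi_z$ for $z\le z'$. Hence $T_r\pi(\bx)=\pi(r\bx)$ for $|\bx|\ge1$, and $T_rT_s=T_{rs}$.
\item $|T_r\bu-\bu|\le2\log r$ and $|T_r\bu-T_r\bv|\le r|\bu-\bv|$. In particular $(r,\bu)\mapsto T_r\bu$ is continuous.
\item If $|\bu|_0<\infty$, then $T_r\bu=\bu+(r-1)(\bu-\bb(\bu))$ for $r$ close to $1$.
\item If $\bu$ is a barycenter, then $T_r\bu=\bu$. Otherwise $|T_r\bu|_\infty>|\bu|_\infty$ for all $r>1$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The first identity follows from $((\bx-\lambda')_+-\lambda)_+=(\bx-\lambda'-\lambda)_+$ for $\lambda\ge0$. Then $\pi(r\pi(\bx))=\pi(\pi_r(r\bx))=\pi(r\bx)$.

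2. Two points of the simplex satisfy $|\bu-\bv|=2|(\bu-\bv)_+|$. Since $T_r\bu\le r\bu$, we have $(T_r\bu-\bu)_+\le(1-1/r)T_r\bu$, and so $|T_r\bu-\bu|\le2(1-1/r)\le2\log r$. Next, write $T_r\bu=(r\bu-\lambda)_+$ and $T_r\bv=(r\bv-\lambda')_+$. By symmetry we may assume $\lambda\ge\lambda'$, and then $(T_r\bu-T_r\bv)_+\le r(\bu-\bv)_+$.

3. For $r$ close to $1$ the number $\lambda=(r-1)/|\bu|_0$ is smaller than every nonzero coordinate of $r\bu$, so it solves $\sum_j(ru_j-\lambda)_+=1$.

4. Let $r>1$ and $\lambda_0=(r-1)|\bu|_\infty$. Then $(ru_j-\lambda_0)_+\le u_j$, with equality if and only if $u_j\in\{0,|\bu|_\infty\}$. For a barycenter this gives $T_r\bu=\bu$. Otherwise $\sum_j(ru_j-\lambda_0)_+<1$. Thus $T_r\bu=(r\bu-\lambda)_+$ with $\lambda<\lambda_0$, and $|T_r\bu|_\infty=r|\bu|_\infty-\lambda>|\bu|_\infty$.
\end{proof}

Let $\D$ be the space of Lipschitz functions $g$ on $\Sp$ for which there is a Lipschitz function $Lg$ such that
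\begin{equation}\label{eq:gen}
g(T_r\bu)-g(\bu)=\int_1^rLg(T_s\bu)\frac{\dd s}{s},\quad r\ge1,\quad\bu\in\Sp.
\end{equation}
By Lemma \ref{lem:proj}, if $g\in\D$ then $g\circ T_s\in\D$ and $L(g\circ T_s)=(Lg)\circ T_s$.

\begin{lem}[Smoothing along the semigroup]\label{lem:smooth}
Let $\Lip(f)\le1$ and $0<h\le1$. The function $f_h=h^{-1}\int_0^hf\circ T_{e^x}\,\dd x$ belongs to $\D$, and
\[
\|f_h-f\|\le h,\qquad\Lip(f_h)\le2,\qquad\|Lf_h\|\le2,\qquad\Lip(Lf_h)\le2+2/h.
\]
In particular every Lipschitz function is a uniform limit of elements of $\D$.
\end{lem}

\begin{proof}
We have $f_h(T_{e^y}\bu)=h^{-1}\int_y^{y+h}f(T_{e^x}\bu)\,\dd x$ for $y\ge0$. Differentiating in $y$ gives \eqref{eq:gen} with $Lf_h=(f\circ T_{e^h}-f)/h$. By the second point of Lemma \ref{lem:proj}, the four quantities are at most $h^{-1}\int_0^h2x\,\dd x$, $(e^h-1)/h$, $2$ and $(e^h+1)/h$. Finally $(e^h-1)/h\le2$.
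\end{proof}

The next lemma holds for every $\bX$. Its second point is a form of Dynkin's formula.

\begin{lem}[Relations between the two angles]\label{lem:key}
Let $t>0$.
\begin{enumerate}
\item For $r\ge1$ we have $\bar F(t)\mu_t\ge\bar F(rt)\,T_r\mu_{rt}$. Moreover $\W(\mu_t,S_t)\le2m(t)$.
\item If $m(t)<\infty$ and $g\in\D$, then
\begin{align}
\mu_tg-S_tg&=\int_1^\infty\frac{\bar F(st)}{\bar F(t)}\,S_{st}\big((Lg)\circ T_s\big)\frac{\dd s}{s}\label{eq:forward}\\
&=\int_1^\infty\frac{\bar F(st)}{\bar F(t)}\,\mu_{st}(Lg)\frac{\dd s}{s}.\label{eq:backward}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
On $\{|\bX|>rt\}$ we have $\pi(\bX/t)=T_r\pi(\bX/(rt))$, which gives the first inequality. Now let $|\bx|>t$, $y=|\bx|/t$ and $\bt=\bx/|\bx|$, so that $\pi(\bx/t)=T_y\bt$. The bound $|T_y\bt-\bt|\le2\log y$ gives the second inequality. By \eqref{eq:gen} and the change of variable $s\mapsto y/s$,
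\[
g(\pi(\bx/t))-g(\bt)=\int_1^yLg(T_s\bt)\frac{\dd s}{s}=\int_1^yLg\big(\pi(\bx/(st))\big)\frac{\dd s}{s}.
\]
We integrate with respect to the law of $\bX$ given $|\bX|>t$, noting that $s<y$ means $|\bx|>st$. Fubini's theorem applies since $Lg$ is bounded and $m(t)<\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:range}}

The inequality $\alpha\ge\alpha_*(\bZ)$ holds if and only if $T_r\mu\le r^\alpha\mu$ for all $r\ge1$, that is, if and only if
\begin{equation}\label{eq:Sr}
S^{(r)}=\frac{\mu-r^{-\alpha}T_r\mu}{1-r^{-\alpha}}=\mu-\frac{T_r\mu-\mu}{r^\alpha-1}
\end{equation}
is a probability measure for every $r>1$. For $g\in\D$, Equation \eqref{eq:gen} gives
\begin{equation}\label{eq:Srg}
S^{(r)}g=\mu g-\frac{1}{r^\alpha-1}\int_1^r\mu\big((Lg)\circ T_s\big)\frac{\dd s}{s}\ \longrightarrow\ \mu g-\alpha^{-1}\mu(Lg),\quad r\downarrow1.
\end{equation}

\noindent1. Suppose that $\bZ\overset{d}{=}\pi(Y\bT)$ and let $S$ be the law of $\bT$. Then $\mu=\int_1^\infty\alpha s^{-\alpha-1}T_sS\,\dd s$, and the semigroup property yields
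\begin{equation}\label{eq:shell}
\mu-r^{-\alpha}T_r\mu=\int_1^r\alpha s^{-\alpha-1}T_sS\,\dd s,\quad r\ge1.
\end{equation}
This measure is nonnegative, so $\alpha\ge\alpha_*(\bZ)$. Equation \eqref{eq:shell} also shows that $S^{(r)}\wto S$ as $r\downarrow1$. Hence $S$ is unique and, by \eqref{eq:Srg},
\begin{equation}\label{eq:resolvent}
\mu(Lg)=\alpha(\mu g-Sg),\quad g\in\D.
\end{equation}

Conversely, suppose that $\alpha\ge\alpha_*(\bZ)$. Let $\Lip(f)\le1$ and $0<h\le1$. Equation \eqref{eq:Srg} and Lemmas \ref{lem:proj} and \ref{lem:smooth} give
\[
\big|S^{(r)}f-\mu f_h+\alpha^{-1}\mu(Lf_h)\big|\le h+2\,\Big|\frac1\alpha-\frac{\log r}{r^\alpha-1}\Big|+\Big(2+\frac2h\Big)\frac{(\log r)^2}{r^\alpha-1}.
\]
The right-hand side does not depend on $f$ and tends to $h$ as $r\downarrow1$. Thus $\limsup_{r,r'\downarrow1}\W(S^{(r)},S^{(r')})\le2h$ for every $h$. By completeness $S^{(r)}$ converges to a probability measure $S$, and $S$ satisfies \eqref{eq:resolvent} by \eqref{eq:Srg}. For $g\in\D$ put $\varphi(s)=\mu(g\circ T_s)$, so that $s\varphi'(s)=\mu((Lg)\circ T_s)$. Equation \eqref{eq:resolvent} applied to $g\circ T_s$ reads
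\[
\alpha s^{-\alpha-1}S(g\circ T_s)=-\frac{\dd}{\dd s}\big(s^{-\alpha}\varphi(s)\big).
\]
Integrating over $(1,\infty)$, we obtain $\E g(\pi(Y\bT))=\mu g$ for $\bT$ with law $S$ and independent of $Y$. By Lemma \ref{lem:smooth} this proves that $\pi(Y\bT)\overset{d}{=}\bZ$.

\medskip\noindent2. Suppose that $\alpha>\alpha_*(\bZ)$. Choose $\alpha'\in(\alpha_*(\bZ),\alpha)$ and let $S'$ be associated with $(\alpha',\bZ)$. By \eqref{eq:resolvent} we have $\alpha(\mu-S)=\alpha'(\mu-S')$. Hence $S\ge(1-\alpha'/\alpha)\mu$, and $S(A)=0$ implies $\mu(A)=0$.

\medskip\noindent3. If $\bZ$ is barycentric, then $T_r\mu=\mu$ for all $r$. If $\alpha_*(\bZ)=0$, then $T_2\mu\le\mu$, so these two probability measures are equal. Thus $\E|T_2\bZ|_\infty=\E|\bZ|_\infty$, and $\bZ$ is barycentric by the last point of Lemma \ref{lem:proj}.\qed

\subsection{Proof of Theorem \ref{theo:main}}

\subsubsection{The distribution of $\bT$ in terms of $\bZ$}

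We only use that $\bT$ is associated with $(\alpha,\bZ)$, and we may take $\bZ=T_Y\bT$. Let $f$ be a bounded Borel function such that $f(T_s\bT)\to f(\bT)$ a.s.\ as $s\downarrow1$. By \eqref{eq:shell} we have $S^{(r)}f\to\E f(\bT)$. In view of \eqref{eq:Sr}, this means that
\begin{equation}\label{eq:derivative}
\lim_{r\downarrow1}\frac{\E f(T_r\bZ)-\E f(\bZ)}{r-1}=\alpha\big(\E f(\bZ)-\E f(\bT)\big).
\end{equation}
This applies to the indicator of a continuity set. It also applies to the indicator of $C_\beta$, because the null coordinates of $\bT$ remain null in $T_s\bT$, while each positive coordinate remains positive for $s$ close to $1$. This proves \eqref{eq:inv_A}.

Now let $f$ be Lipschitz. For each $\bt$ the function $s\mapsto f(T_s\bt)$ is Lipschitz on $[1,\infty)$, hence differentiable almost everywhere. Since $Y$ has a density and is independent of $\bT$, the function $r\mapsto f(T_r\bZ)=f(T_{rY}\bT)$ has a.s.\ a right derivative at $1$. Since $Y>1$, we have $\bZ=(Y\bT-\lambda)_+$ with $\lambda>0$, so $|\bZ|_0<\infty$. By the third point of Lemma \ref{lem:proj}, this right derivative is $\partial f(\bZ)$. The difference quotients are bounded by $2\Lip(f)$, and \eqref{eq:inv_f} follows from \eqref{eq:derivative} by dominated convergence. For $f=|\cdot|_\infty$ it reads
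\begin{equation}\label{eq:kappa}
\alpha\big(\E|\bZ|_\infty-\E|\bT|_\infty\big)=\kappa(\bZ).
\end{equation}

\subsubsection{Equivalence of the four statements}

The proof relies on two lemmas, which also serve for Theorem \ref{theo:domain}.

\begin{lem}[The angle controls the radius]\label{lem:radial}
If $\mu_t\wto\mu$, then \eqref{eq:radial} holds with $a=\alpha_*(\bZ)$. If \eqref{eq:radial} holds for some $a\in(0,\infty]$, then $\limsup_{t\to\infty}m(t)\le1/a$.
\end{lem}

\begin{proof}
Let $q(r)\in[0,1]$ be the left-hand side of \eqref{eq:radial}. It satisfies $q(rs)\le q(r)q(s)$. Assume that $\mu_t\wto\mu$. Testing the first inequality of Lemma \ref{lem:key} on nonnegative bounded continuous functions and letting $t\to\infty$, we get $\mu\ge q(r)T_r\mu$. Fix $r>1$ with $q(r)>0$ and write $q(r)=r^{-c}$. Then $q(r^{1/n})\ge r^{-c/n}$, so the inequality $T_s\mu\le s^c\mu$ holds for $s=r^{1/n}$. By iteration it holds for $s=r^{k/n}$, $k,n\ge1$, and by weak continuity of $s\mapsto T_s\mu$ it holds for all $s\ge1$. Hence $c\ge\alpha_*(\bZ)$, which is the first claim.

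If \eqref{eq:radial} holds with $a>0$, then there are $\eta>0$ and $t_0$ such that $\bar F(2t)\le2^{-\eta}\bar F(t)$ for $t\ge t_0$. By iteration and monotonicity, $\bar F(st)/\bar F(t)\le(2/s)^{\eta}$ for $s\ge1$ and $t\ge t_0$. The reverse Fatou lemma then gives $\limsup m(t)\le\int_1^\infty q(s)\,\dd s/s\le1/a$.
\end{proof}

\begin{lem}[From one angle to the other]\label{lem:transfer}
Let $S$ be associated with $(\alpha,\bZ)$ and assume that $\limsup_{t\to\infty}m(t)<\infty$. Define the signed measures $\sigma_t=\alpha m(t)S+(1-\alpha m(t))\mu$. Then $\mu_t\wto\mu$ if and only if $S_tf-\sigma_tf\to0$ for every Lipschitz function $f$.
\end{lem}

\begin{proof}
Choose $B$ and $t_0$ such that $m\le B$ on $[t_0,\infty)$, and let $t\ge t_0$. The total variation of $\sigma_t$ is bounded. So by Lemma \ref{lem:smooth} each of the two convergences may be checked on functions $g\in\D$. For such a function \eqref{eq:resolvent} gives
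\begin{equation}\label{eq:sigma}
\sigma_tg=\mu g-m(t)\,\mu(Lg).
\end{equation}
If $\mu_t\wto\mu$, then \eqref{eq:backward} yields
\[
|S_tg-\sigma_tg|\le|\mu_tg-\mu g|+B\sup_{s\ge t}|\mu_s(Lg)-\mu(Lg)|\to0.
\]

Conversely, assume that $S_tf-\sigma_tf\to0$ for every Lipschitz $f$. The functions $g_s=(Lg)\circ T_s$ are Lipschitz and uniformly bounded. For $K>1$, Markov's inequality gives $\bar F(Kt)/\bar F(t)\le m(t)/\log K$, whence
\[
\int_K^\infty\frac{\bar F(st)}{\bar F(t)}\frac{\dd s}{s}=m(Kt)\frac{\bar F(Kt)}{\bar F(t)}\le\frac{B^2}{\log K}.
\]
Using dominated convergence on $[1,K]$ and then letting $K\to\infty$, we deduce from \eqref{eq:forward} that
\begin{equation}\label{eq:replace}
\mu_tg=\sigma_tg+\int_1^\infty\frac{\bar F(st)}{\bar F(t)}\,\sigma_{st}g_s\,\frac{\dd s}{s}+o(1).
\end{equation}
Put $\psi(s)=\mu g_s$ and $I(t)=m(t)\bar F(t)=\int_t^\infty\bar F(u)\,\dd u/u$. Integrating $Lg$ against \eqref{eq:shell} shows that $\psi$ is continuously differentiable, with $s\psi'(s)=\alpha(\mu g_s-Sg_s)$. Therefore $\sigma_{st}g_s=\psi(s)-m(st)\,s\psi'(s)$, and for almost every $s$,
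\[
\frac{\bar F(st)}{s}\,\sigma_{st}g_s=\frac{\bar F(st)}{s}\psi(s)-I(st)\psi'(s)=-\frac{\dd}{\dd s}\big(I(st)\psi(s)\big).
\]
The function $s\mapsto I(st)\psi(s)$ is locally absolutely continuous and vanishes at infinity. So the integral in \eqref{eq:replace} equals $m(t)\psi(1)=m(t)\mu(Lg)$, and \eqref{eq:sigma} gives $\mu_tg\to\mu g$.
\end{proof}

\paragraph{End of the proof of Theorem \ref{theo:main}}
We use Karamata's theorem in the following form (\cite{bgt}, Theorems 1.5.11 and 1.6.1): for $\alpha\in(0,\infty)$, the function $\bar F$ is regularly varying with index $-\alpha$ if and only if $m(t)\to1/\alpha$.

Statement (a) implies (b) by the continuity of $(y,\bt)\mapsto(y,T_y\bt)$, and (b) clearly implies (c).

Assume (c). For $t_n\le t<t_{n+1}$ put $r=t_{n+1}/t$ and $p=\bar F(t_{n+1})/\bar F(t)$. By Lemma \ref{lem:key}, $\mu_t-p\,T_r\mu_{t_{n+1}}$ is a nonnegative measure of mass $1-p$. Hence $\W(\mu_t,\mu_{t_{n+1}})\le2\log r+2(1-p)$. As $t\to\infty$ we have $r\to1$, and $p\to1$ because $\bar F$ is monotone and regularly varying. Thus $\mu_t\wto\mu$. Lemma \ref{lem:radial} now gives $\alpha\ge\alpha_*(\bZ)$, so there is a spectral measure $S$ associated with $(\alpha,\bZ)$. Since $\alpha m(t)\to1$, Lemma \ref{lem:transfer} shows that $S_t\wto S$. Then, for every $y\ge1$,
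\[
\P\big(|\bX|>yt,\ \bX/|\bX|\in\cdot\ \big|\ |\bX|>t\big)=\frac{\bar F(yt)}{\bar F(t)}\,S_{yt}\wto y^{-\alpha}S,
\]
which is (a).

Statement (d) follows from (a), (b) and \eqref{eq:kappa}. Finally assume (d), with $\bZ$ not barycentric. Then $\kappa(\bZ)>0$ and $a=\alpha_*(\bZ)>0$, so $\limsup m(t)\le1/a<\infty$ by Lemma \ref{lem:radial}. Let $f=|\cdot|_\infty$. If $a$ were infinite, Lemma \ref{lem:key} would give $S_tf\to\mu f$, which contradicts (d). So $a$ is finite. Lemma \ref{lem:transfer} and Equation \eqref{eq:kappa}, both applied with the index $a$, give
\[
S_tf=\E|\bZ|_\infty-m(t)\,\kappa(\bZ)+o(1).
\]
Comparing with (d) we obtain $m(t)\to1/\alpha$, and (c) follows from Karamata's theorem.\qed

\subsection{Proof of Theorem \ref{theo:domain}}

We first establish a one-sided variant of Karamata's representation theorem, in the spirit of \cite{bgt}, Section 2.2.

\begin{lem}[Factorization of the radial tail]\label{lem:factor}
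Let $\bar F$ be a positive survival function which satisfies \eqref{eq:radial} with $0<a<\infty$. There exist a positive random variable $P$, regularly varying with tail index $a$, and an unbounded $R\in[1,\infty]$ such that $\bar F(t)\sim\P(P>t)\,\P(R>t)$.
\end{lem}

\begin{proof}
Put $\varphi(x)=ax+\log\bar F(e^x)$ and $\epsilon_n=\sup\{\varphi(x)-\varphi(y):n\le y\le x\le n+1\}$. Fix an integer $k\ge1$. For such $x,y$ and $i=\lfloor k(x-y)\rfloor$, the monotonicity of $\bar F$ gives $\varphi(x)-\varphi(y)\le a/k+\varphi(y+i/k)-\varphi(y)$. Applying \eqref{eq:radial} with $r=e^{1/k},\ldots,e^{k/k}$, we get $\limsup_n\epsilon_n\le a/k$. Hence $\epsilon_n\to0$.

Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
\[
\psi(x)=\psi(n)+\inf_{n\le y\le x}\varphi(y)-\varphi(n),\quad n\le x\le n+1.
\]
This function is finite, nonincreasing and right-continuous. So $\P(R>t)=e^{\psi(\log t)}$, $t\ge1$, defines an unbounded $R\in[1,\infty]$. The difference $\ell=\varphi-\psi$ satisfies
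\[
\ell(x)-\ell(n)=\varphi(x)-\inf_{n\le y\le x}\varphi(y)\in[0,\epsilon_n],\quad n\le x\le n+1.
\]
Thus $\ell(x+c)-\ell(x)\to0$ for every $c$, and $\bar F(t)/\P(R>t)=t^{-a}e^{\ell(\log t)}$ is regularly varying with index $-a$. A regularly varying function of negative index is asymptotically equivalent to a nonincreasing function (\cite{bgt}, Theorem 1.5.3). Its right-continuous version is, for large $t$, the survival function of a suitable $P$.
\end{proof}

We now prove the three points of the theorem.

\medskip\noindent1. The necessity of \eqref{eq:radial} is Lemma \ref{lem:radial}. For the converse with $0<a<\infty$, take $P$ and $R$ as in Lemma \ref{lem:factor} and $\bT_*$ associated with $(a,\bZ)$, all three independent. Then $\bV=P\bT_*\in\RV(a,\bT_*)$, and by \eqref{eq:censor} the vector $\pi_R(\bV)$ has the required properties. If $a\in\{0,\infty\}$, take $\bX=P\bZ$, where $P$ has the given survival function and is independent of $\bZ$. For $a=0$ the vector $\bZ$ is barycentric, so $\mu_t=\mu$. For $a=\infty$ we have $S_t=\mu$, and $\W(\mu_t,S_t)\le2m(t)\to0$ by Lemmas \ref{lem:key} and \ref{lem:radial}.

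\medskip\noindent2. By Lemma \ref{lem:radial}, (a) implies $\limsup m(t)<\infty$. So (a) and (b) are equivalent by Lemma \ref{lem:transfer} with $\alpha=a$.

Let $\bX'=\pi_R(\bV)$ with $\bV$ and $R$ as in (c). By \eqref{eq:censor} the vector $\bX'$ satisfies (a), and hence (b). Suppose that $\bar F\sim\bar F'$. Then $m(t)/m'(t)\to1$, so that $m$ is bounded at infinity and $m(t)-m'(t)\to0$. Consequently $\bX$ satisfies (b) if and only if $S_tf-S_t'f\to0$ for every Lipschitz $f$. This shows that (c) implies (b). Conversely, if (a) and (b) hold, then the proof of the first point provides such a vector $\bX'$ with $\bar F\sim\bar F'$, and (c) follows.

\medskip\noindent3. Let $a=\infty$. Condition \eqref{eq:radial} is necessary for $\mu_t\wto\mu$, and it implies $\W(\mu_t,S_t)\le2m(t)\to0$. This gives the first claim. If $a=0$, then the spectral measure associated with $(1,\bZ)$ is $\mu$ itself, and Lemma \ref{lem:transfer} applies with $\sigma_t=\mu$.\qed

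\subsection{Proof of Theorem \ref{theo:margins}}

In this section $d$ is finite. We first express the marginal tails in terms of the radial tail and of $\bZ$.

\begin{lem}[Marginal tails]\label{lem:margins}
Let $\nu$ be a measure on $\R^d_+\setminus\{\mathbf 0\}$ such that $\rho(s)=\nu(|\bx|>s)<\infty$ for all $s>0$. Let $s_0\ge0$ and assume that $\nu(|\bx|>s,\ \pi(\bx/s)\in\cdot)=\rho(s)\mu$ for almost every $s>s_0$. Then
\begin{equation}\label{eq:margins}
\nu(x_j>y)=\E\bigg[\frac{\rho(y/Z_j)}{Z_j\,|\bZ|_0}\,;\ Z_j>0\bigg],\quad y>s_0,\quad j=1,\ldots,d.
\end{equation}
\end{lem}

\begin{proof}
Fix $\bx\ne\mathbf 0$. The function $\lambda\mapsto\sum_k(x_k-\lambda)_+$ is piecewise affine with slope $-|(\bx-\lambda)_+|_0$. Hence $s\mapsto\pi_s(\bx)_j=s\,\pi(\bx/s)_j$ is continuous and piecewise affine on $(0,|\bx|]$, goes from $0$ to $x_j$, and has slope $\bb(\pi(\bx/s))_j\ge0$. For a Borel function $\varphi\ge0$ which vanishes on $[0,s_0]$ we obtain
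\[
\int_0^{x_j}\varphi(y)\,\dd y=\int_0^{|\bx|}\varphi\big(s\,\pi(\bx/s)_j\big)\,\bb(\pi(\bx/s))_j\,\dd s,
\]
and only the values $s>s_0$ contribute. We integrate with respect to $\nu$, apply Tonelli's theorem, and substitute $y=sZ_j$:
\[
\int_0^\infty\varphi(y)\,\nu(x_j>y)\,\dd y=\int_0^\infty\rho(s)\,\E\big[\varphi(sZ_j)\,\bb(\bZ)_j\big]\dd s=\int_0^\infty\varphi(y)\,\E\bigg[\frac{\rho(y/Z_j)}{Z_j|\bZ|_0}\,;\ Z_j>0\bigg]\dd y.
\]
So \eqref{eq:margins} holds for almost every $y>s_0$. Both sides are right-continuous by monotone convergence, which gives the result.
\end{proof}

Let $\bT$ be associated with $(\alpha,\bZ)$. Lemma \ref{lem:margins}, applied to the law of $Y\bT$ with $s_0=1$, gives $M_j(0)=\E\Theta_j^\alpha$. Hence
\[
K_j(\cdot)=\E\big[Z_j^{\alpha-1}/|\bZ|_0\,;\ Z_j>0,\ \log Z_j\in\cdot\,\big]
\]
is a finite measure on $\R$ with Fourier transform $M_j$, and $M=\sum_jM_j(0)>0$.

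\paragraph{(b) implies (a)}
Let $\bX$ satisfy (M) and $\mu_t\wto\mu$. Take any sequence $t_n\to\infty$ and put $\nu_n=\P(\bX/t_n\in\cdot)/U(t_n)$. Since $U(t)/d\le\bar F(t)\le U(t/d)$, the limit points of $\nu_n(|\bx|>s)$ lie between $s^{-\alpha}/d$ and $d^\alpha s^{-\alpha}$. By Prokhorov's theorem and a diagonal argument we may pass to a subsequence along which $\nu_nf\to\nu f$, for some measure $\nu$ on $\R^d_+\setminus\{\mathbf 0\}$ and all bounded, $\nu$-a.e.\ continuous functions $f$ vanishing near the origin. Put $\rho(s)=\nu(|\bx|>s)$. At every continuity point $s$ of $\rho$ we have $\bar F(st_n)/U(t_n)\to\rho(s)$ and, since $\mu_{st_n}\wto\mu$,
\[
\nu\big(|\bx|>s,\ \pi(\bx/s)\in\cdot\big)=\rho(s)\mu.
\]
Moreover $\nu(x_j>y)=c_jy^{-\alpha}$ for all $y>0$. The function $G(w)=e^{\alpha w}\rho(e^w)$ is right-continuous with values in $[1/d,d^\alpha]$, and Lemma \ref{lem:margins} with $s_0=0$ reads
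\begin{equation}\label{eq:convolution}
G*K_j=c_j\ \text{ on }\R,\quad j=1,\ldots,d.
\end{equation}
Lemma \ref{lem:radial} and right-continuity also give
\begin{equation}\label{eq:rho}
\rho(rs)\le r^{-\alpha_*(\bZ)}\rho(s),\quad r>1,\quad s>0.
\end{equation}
The bounds on $G$ and \eqref{eq:rho} were obtained without the hypothesis $\alpha\ge\alpha_*(\bZ)$. Letting $r\to\infty$ shows that they imply it, as announced before the theorem.

We claim that $G$ is constant. If $\alpha=\alpha_*(\bZ)$, then $G$ is nonincreasing by \eqref{eq:rho}. Summing \eqref{eq:convolution} over $j$ and letting $w\to\pm\infty$, we get $G(-\infty)=G(+\infty)=1/M$, and the claim follows. Suppose now that the $M_j$ have no common real zero. Let $\check K_j$ be the reflection of $K_j$, and let $k$ be the convolution of $\sum_jK_j*\check K_j$ with the standard Gaussian density. Then $k$ is integrable and its Fourier transform $e^{-\tau^2/2}\sum_j|M_j(\tau)|^2$ never vanishes. By \eqref{eq:convolution} the function $G*k$ is constant, so $(G-c)*k=0$ for some constant $c$. Wiener's theorem states that a bounded function whose convolution with such a kernel vanishes is null almost everywhere (\cite{rudin}, Theorem 9.3). The claim follows by right-continuity.

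Since $\sum_jc_j=1$, the value of $G$ is $1/M$. Thus $\rho$ is continuous and $\bar F(t_n)/U(t_n)\to1/M$ along the subsequence. The initial sequence being arbitrary, we have $\bar F\sim U/M$. So statement (c) of Theorem \ref{theo:main} holds and $\bX$ is regularly varying.

\paragraph{(a) implies (b)}
Suppose that $\alpha>\alpha_*(\bZ)$ and that $M_j(\tau)=0$ for all $j$. Since $M>0$ we have $\tau\neq0$. Choose $\alpha'\in(\alpha_*(\bZ),\alpha)$. Let $Y'$, $\bT'$ and $R$ be independent, where $Y'$ is Pareto$(\alpha')$-distributed, $\bT'$ is associated with $(\alpha',\bZ)$, and
\[
\P(R>t)=t^{\alpha'-\alpha}\big(1+\epsilon\sin(\tau\log t)\big),\quad t\ge1.
\]
This is a survival function for small $\epsilon>0$. By \eqref{eq:censor}, the vector $\bX=\pi_R(Y'\bT')$ satisfies $\mu_t=\mu$ and $\bar F(t)=t^{-\alpha}(1+\epsilon\sin(\tau\log t))$ for $t\ge1$. In particular it is not regularly varying. However, Lemma \ref{lem:margins} with $s_0=1$ gives
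\[
\P(X_j>y)=y^{-\alpha}\Big(M_j(0)+\epsilon\operatorname{Im}\big(y^{i\tau}\overline{M_j(\tau)}\big)\Big)=M_j(0)\,y^{-\alpha},\quad y>1.
\]
So $\bX$ satisfies (M), and (a) fails.\qed

\subsection{Proof of Theorem \ref{theo:rate}}

Write $m=m(t)$ and $\Delta=\Delta(t)$. Let $\Lip(f)\le1$, $0<h\le1$ and $g=f_h$. Equations \eqref{eq:backward} and \eqref{eq:resolvent} give
\[
S_tg-Sg=(\mu_t-\mu)g-\int_1^\infty\frac{\bar F(st)}{\bar F(t)}(\mu_{st}-\mu)(Lg)\frac{\dd s}{s}-(m-1/\alpha)\,\mu(Lg).
\]
The four bounds of Lemma \ref{lem:smooth} then yield
\[
\W(S_t,S)\le2h+2\Delta+m\Delta\,(2+2/h)+2\,|m-1/\alpha|.
\]
As in the proof of Landau's inequality, it remains to optimize in $h$. If $0<m\Delta\le1$ we take $h=\sqrt{m\Delta}$, and if $\Delta=0$ we let $h\to0$. If $m\Delta>1$, then \eqref{eq:rate} holds because $\W\le2$.\qed

\end{document}
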